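\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\bE}{\mathbb{E}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\bQ}{\mathbb{Q}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\poprisk}[1]{\mathcal{R}(#1)}
\newcommand{\emprisk}[2]{\widehat{\mathcal{R}}(#1,#2)}
\DeclareMathOperator*{\esssup}{ess\,sup}

\title{The PAC-Bayes Chernoff bound:\\ From a partition of the events to a single integral}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the PAC-Bayes Chernoff analogue of Rodr\'iguez-G\'alvez, Thobaben, and Skoglund, a parameter-free bound for losses with a bounded cumulant generating function. The proof uses Jensen's inequality once, Markov's inequality once, and the identity $e^{D}=1+\int_0^D e^r\,dr$. It needs no discretization or union bound, and it never selects a value of the Chernoff parameter. It also lowers the confidence term from $\log\frac{en}{\beta}$ to $\log\frac{n+1}{\beta}$. The same argument gives the variants of the bound that have no cut-off on the relative entropy, again with smaller constants. Finally, an example with one sample shows that the constant produced by the argument cannot be reduced in general.
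\end{abstract}

\section{Introduction}
\label{sec:introduction}

A learning algorithm receives a \emph{training set} $S=(Z_1,\ldots,Z_n)$ of independent copies of an instance $Z$ and returns a hypothesis $W\in\cW$, drawn from a \emph{posterior} $\bP_W^S$. Given a measurable loss $\ell(w,z)$, the quality of a hypothesis $w$ is its \emph{population risk} $\poprisk{w}\coloneqq\bE\ell(w,Z)$. The algorithm only sees the \emph{empirical risk} $\emprisk{w}{S}\coloneqq\frac1n\sum_{i=1}^n\ell(w,Z_i)$, so one needs to control the \emph{generalization error}
\[
G(w)\coloneqq\poprisk{w}-\emprisk{w}{S}.
\]

\emph{PAC-Bayes bounds} \citep{mcallester2003} control its posterior average $\bE^SG(W)$, where $\bE^S$ is the expectation given $S$. They hold with probability at least $1-\beta$ for all posteriors at once, and they charge each posterior its relative entropy
\[
D\coloneqq\mathrm{D}(\bP_W^S\Vert\bQ_W)
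\]
with respect to a \emph{prior} $\bQ_W$ that does not depend on the data.

For unbounded losses, a common assumption is that the cumulant generating function (CGF) is dominated by a function $\psi$. The standard argument then gives a bound with a parameter $\lambda$ \citep{banerjee2021}. This parameter has to be fixed in advance, although its best value depends on $D$ and hence on the data. \citet[Theorem~12]{rodriguez2024} overcame this obstacle in their \emph{PAC-Bayes Chernoff analogue}, the central result of their treatment of general tails. They partition the events according to $\lceil D\rceil$, optimize $\lambda$ on each cell, and take a union bound. \citet{casado2024} later found an argument without a partition, but their bound implies the original one only in part of its range. Our aim is a proof that needs no partition and covers the whole range:

\begin{quote}
\textbf{Contribution 1.} In Section~\ref{subsec:proof}, we prove the Chernoff analogue from first principles, with a smaller constant (Theorem~\ref{th:main}). The infimum over $\lambda$ is taken \emph{before} any probabilistic statement is made, so no parameter is left to optimize afterwards.
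\end{quote}

The Chernoff analogue is informative only for $D\le n$. \citet{rodriguez2024} repeat their proof with other partitions and weights in order to remove this cut-off, or to trade the term $\log n$ for a larger coefficient of $D$. These variants require no further work here:

\begin{quote}
\textbf{Contribution 2.} In Section~\ref{subsubsec:penalties}, we derive these variants from one integral condition (Theorem~\ref{th:general}). In Section~\ref{subsubsec:sharp}, we show that the constant of Theorem~\ref{th:main} is the best one that is valid for every sample size (Proposition~\ref{prop:sharp}).
\end{quote}

The results of \citet{rodriguez2024} on bounded losses, bounded second moments, and anytime validity are separate statements, and we do not revisit them.

\section{PAC-Bayes bounds for losses with a bounded CGF}
\label{sec:cgf}

Section~\ref{subsec:review} states the Chernoff analogue and describes the known arguments. Section~\ref{subsec:proof} contains the new proof, followed by its consequences and its relation to earlier techniques. The proof uses only the definitions from Section~\ref{subsec:review}.

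\subsection{A review of the PAC-Bayes Chernoff bounds}
\label{subsec:review}

\begin{definition}[Bounded CGF]
\label{def:cgf}
Let $0<b\le\infty$ and let $\psi$ be convex and continuously differentiable on $[0,b)$, with $\psi(0)=\psi'(0)=0$. The loss has a \emph{CGF bounded by $\psi$} if
\[
\log\bE\, e^{\lambda(\poprisk{w}-\ell(w,Z))}\le\psi(\lambda)
\qquad\text{for all } w\in\cW \text{ and } \lambda\in[0,b).
\]
\end{definition}

The \emph{convex conjugate} of $\psi$ and its generalized inverse are
\[
\psi_*(x)\coloneqq\sup_{\lambda\in[0,b)}\{\lambda x-\psi(\lambda)\}
\qquad\text{and}\qquad
\psi_*^{-1}(y)\coloneqq\inf\{x\ge0:\psi_*(x)>y\}.
\]
Directly from these formulas, both functions are non-decreasing, $\psi_*^{-1}$ is finite, and $\psi_*(x)>y$ whenever $x>\psi_*^{-1}(y)$. For instance, $\sigma^2$-subgaussian losses have $\psi_*^{-1}(y)=\sqrt{2\sigma^2y}$. As usual, we consider the posteriors under which both averaged risks are defined.

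\begin{theorem}[{\citealp[Theorem~12]{rodriguez2024}}]
\label{th:source}
Fix a loss with a CGF bounded by $\psi$, a prior $\bQ_W$, and $\beta\in(0,1)$. With probability at least $1-\beta$, all posteriors with $D\le n$ \emph{simultaneously} satisfy\footnote{The original statement is written with indicator functions. For $D>n$, it bounds $\bE^S\poprisk{W}$ by $\esssup\bE^S\poprisk{W}$, which holds almost surely by definition.}
\[
\bE^S\poprisk{W}\le\bE^S\emprisk{W}{S}+\psi_*^{-1}\bigg(\frac{D+\log\frac{en}{\beta}}{n}\bigg).
\]
\end{theorem}

The original proof first establishes a PAC-Bayes bound for each fixed $\lambda$ through Gibbs' variational principle. It then splits $\{D\le n\}$ into $n$ cells, conditions on each cell, and rounds $D$ up to an integer. On each cell, it optimizes $\lambda$ using a variational formula for $\psi_*^{-1}$ \citep[Lemma~2.4]{boucheron2013}, with a separate discussion when the optimum is not attained. It ends by undoing the rounding and summing over the cells.

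\citet{casado2024} show instead that, for each hypothesis, $n$ times the Cram\'er transform of the loss evaluated at $G(w)$ is stochastically dominated by an exponential random variable. This controls an exponential moment, to which they apply a change of measure. For $n\ge2$, they obtain
\begin{equation}
\label{eq:casado}
\bE^S\poprisk{W}\le\bE^S\emprisk{W}{S}+\psi_*^{-1}\bigg(\frac{D+\log\frac{n}{\beta}}{n-1}\bigg).
\end{equation}
The argument of $\psi_*^{-1}$ in \eqref{eq:casado} exceeds the one in Theorem~\ref{th:source} as soon as $D+\log\frac n\beta>n-1$. Hence, \eqref{eq:casado} does not recover that theorem in full.

\subsection{From Chernoff's bound under the prior to its PAC-Bayes analogue}
\label{subsec:proof}

The idea is to hold the training set fixed and write Chernoff's bound $M(x)$ for the \emph{prior} probability of $\{G\ge x\}$. On average over the training set, $M(x)$ is small. On the other hand, a posterior with generalization error at least $x$ forces $M(x)\ge e^{-D}$. The unknown factor $e^{-D}$ is then cancelled by integrating against $e^r\,dr$.

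\begin{theorem}[PAC-Bayes Chernoff analogue]
\label{th:main}
Fix a loss with a CGF bounded by $\psi$, a prior $\bQ_W$, $\beta\in(0,1)$, and a real number $k\ge0$. With probability at least $1-\beta$, all posteriors with $D\le k$ \emph{simultaneously} satisfy
\begin{equation}
\label{eq:main}
\bE^S\poprisk{W}\le\bE^S\emprisk{W}{S}+\psi_*^{-1}\bigg(\frac{D+\log\frac{k+1}{\beta}}{n}\bigg).
\end{equation}
\end{theorem}

Since $n+1\le en$ for all $n\ge1$, the choice $k=n$ implies Theorem~\ref{th:source}.

\begin{proof}
Let $W'\sim\bQ_W$ be independent of $S$ and define
\[
M(x)\coloneqq\inf_{\lambda}\ \bE^S e^{n\lambda(G(W')-x)},
\]
where $\lambda$ ranges over the rationals in $[0,b)$, so that $M$ is measurable in $(x,S)$. By the independence of the samples, Definition~\ref{def:cgf}, and the continuity of $\psi$,
\begin{equation}
\label{eq:upper}
\bE M(x)\le\inf_\lambda e^{n(\psi(\lambda)-\lambda x)}=e^{-n\psi_*(x)}.
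\end{equation}
If a posterior has $D<\infty$, density $p$ with respect to $\bQ_W$, and $\bE^SG(W)\ge x$, then Jensen's inequality gives
\begin{equation}
\label{eq:lower}
M(x)\ge\inf_\lambda\ \bE^S e^{n\lambda(G(W)-x)-\log p(W)}\ge e^{-D}.
\end{equation}

Now let $f(r)\coloneqq r+\log\frac{k+1}{\beta}$, fix $\varepsilon>0$, and set
\[
x_r\coloneqq\psi_*^{-1}\Big(\frac{f(r)}{n}\Big)+\varepsilon
\qquad\text{and}\qquad
V\coloneqq M(x_0)+\int_0^k e^rM(x_r)\,dr .
\]
By \eqref{eq:upper}, $\bE M(x_r)\le e^{-f(r)}=\frac{\beta}{k+1}e^{-r}$. Therefore $\bE V\le\beta$, and Markov's inequality gives $\bP[V\ge1]\le\beta$.

Suppose that some posterior with $D\le k$ has $\bE^SG(W)\ge x_D$. Since $x_r$ is non-decreasing, \eqref{eq:lower} applies to $x_r$ for every $r\in[0,D]$, and so
\[
V\ge e^{-D}\Big(1+\int_0^De^r\,dr\Big)=1 .
\]
Thus $\{V\ge1\}$ contains every training set on which some such posterior violates \eqref{eq:main} by $\varepsilon$ or more. Since $M$ is non-increasing, these events grow as $\varepsilon\downarrow0$, so their union also has probability at most $\beta$.
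\end{proof}

No posterior enters the definition of $V$, which is why the bound holds for all of them at once. The difficulty with $\lambda$ is settled in \eqref{eq:upper}, by the fact that the mean of an infimum is at most the infimum of the means. As a result, the proof needs no intermediate bound for a fixed $\lambda$, no cells or conditioning, no optimal parameters, and no variational formula for $\psi_*^{-1}$. It also does not round $D$, which was the origin of the factor $e$ in Theorem~\ref{th:source}.

\subsubsection{Other penalties and absence of a cut-off}
\label{subsubsec:penalties}

The explicit form of $f$ served only to compute the mean of $V$. Leaving it unspecified gives the following statement.

\begin{theorem}
\label{th:general}
Fix a loss with a CGF bounded by $\psi$, a prior $\bQ_W$, and $\beta\in(0,1)$. Let $f:[0,\infty)\to[0,\infty)$ be non-decreasing and such that
\begin{equation}
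\label{eq:test}
e^{-f(0)}+\int_0^\infty e^{r-f(r)}\,dr\le\beta .
\end{equation}
With probability at least $1-\beta$, all posteriors with $D<\infty$ \emph{simultaneously} satisfy
\[
\bE^S\poprisk{W}\le\bE^S\emprisk{W}{S}+\psi_*^{-1}\Big(\frac{f(D)}{n}\Big).
\]
\end{theorem}

\begin{proof}
Define $x_r$ and $V$ as above, with this $f$ and with $k=\infty$. Then \eqref{eq:upper} and \eqref{eq:test} give $\bE V\le\beta$, and the rest of the proof of Theorem~\ref{th:main} is unchanged.
\end{proof}

\begin{corollary}
\label{cor:penalties}
Theorem~\ref{th:general} applies to each of the functions
\[
f(r)=r+\log\frac{2(r+1)^2}{\beta}
\qquad\text{and}\qquad
f(r)=\Big(1+\frac1a\Big)r+\log\frac{a+1}{\beta},
\]
where $a>0$ is any fixed number.
\end{corollary}

\begin{proof}
The two terms in \eqref{eq:test} equal $\frac\beta2$ and $\frac\beta2$ for the first function, and $\frac{\beta}{a+1}$ and $\frac{a\beta}{a+1}$ for the second.
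\end{proof}

The first function gives Theorem~14 of \citet{rodriguez2024} with the constant $2$ in place of $e\pi^2/6\approx4.47$. The second, with $a=10$, gives their Corollary~15 with $11$ in place of $10e\pi^2\approx268$. With $a=1$, it gives the penalty $2D+\log\frac2\beta$, which is below the penalty $e\max\{D,1\}+\log\frac{2+\log n}{\beta}$ of their Appendix~B.6. With $a=n-1$, the argument of $\psi_*^{-1}$ becomes $\frac{D}{n-1}+\frac1n\log\frac n\beta$, which implies \eqref{eq:casado}.

\subsubsection{Can the constant be reduced?}
\label{subsubsec:sharp}

One may wonder whether so short an argument is wasteful. The next result, proved in Appendix~\ref{app:sharp}, shows that $k+1$ is the smallest valid factor that depends on $k$ alone.

\begin{proposition}
\label{prop:sharp}
Let $n=1$, $k>0$, $\beta\in(0,1)$, and $1\le C<k+1$. There are a data distribution, a prior, and a loss with a CGF bounded by some $\psi$ for which the following holds. With probability larger than $\beta$, some posterior with $D\le k$ violates \eqref{eq:main} when $k+1$ is replaced by $C$.
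\end{proposition}

This does not rule out smaller factors for larger $n$ or for a particular $\psi$.

\subsubsection{Related work}
\label{subsubsec:related}

Besides \citet{rodriguez2024}, union bounds have been used to tune $\lambda$ by \citet{seldin2012} and \citet{vanerven2014}, with grids on the parameter, and by \citet{hellstrom2024}, for general Cram\'er functions. The argument of \citet{casado2024} avoids union bounds. It also allows $\psi$ to depend on the hypothesis, an extension that we do not obtain.

The closest technique to ours is \emph{Occam's hammer} of \citet{blanchard2007}, which is related to the multiple testing procedure of \citet{benjamini2001}. The idea of using monotonicity to replace a discretization and a union bound by an integral over levels appears there. Their Proposition~3, for the 0--1 loss, has the second penalty of Corollary~\ref{cor:penalties} with $a=n-1$, with the positive part of $\log p(W)$ in place of $D$. However, their guarantee concerns one hypothesis drawn from one posterior kernel fixed in advance. It is not a bound on posterior averages that holds for all posteriors at once. What we add is to apply such an integral to the random function $M$, which stands in for all posteriors and all values of $\lambda$ together.

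The properties of $M$ are classical in themselves. Inequality \eqref{eq:upper} is the computation behind Chernoff's bound \citep[Section~2.2]{boucheron2013}, and \eqref{eq:lower} is the elementary half of the variational formula of \citet{donsker1975}. Applying Markov's inequality to an integral of exponential moments is also the principle of the method of mixtures \citep{delapena2007}. That method integrates over $\lambda$, and it needs a mixing distribution for which the integral can be evaluated or estimated. Here the integral runs over the values of the relative entropy, and the weight $e^r$ is the same for every $\psi$.

\section{Conclusion}

The PAC-Bayes Chernoff analogue follows from two estimates on Chernoff's bound under the prior, one on average and one in the presence of a posterior that generalizes poorly. A single integral joins them (Theorem~\ref{th:main}). The same integral gives a sufficient condition for other penalties (Theorem~\ref{th:general}), which covers the variants discussed above with smaller constants (Corollary~\ref{cor:penalties}). The factor $k+1$ is optimal for one sample (Proposition~\ref{prop:sharp}); we have not determined the optimal factor for larger sample sizes.

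\appendix

\section{Details of Section~\ref{sec:cgf}}
\label{app:sharp}

This appendix proves Proposition~\ref{prop:sharp}, on which no other result depends. The use of random arcs on a circle follows \citet[Proposition~5]{blanchard2007}. We combine it with a loss for which Chernoff's bound is almost exact.

\begin{proof}[Proof of Proposition~\ref{prop:sharp}]
Choose $q$ with $\frac{\beta}{k+1}<q<\min\big\{\frac\beta C,\frac1{k+1}\big\}$. Let $\cW$ be the circle of length one, with the uniform prior. Let $Z=(T,R)$, where $T$ is uniform on the circle and $R$ is independent of $T$. The law of $R$ has density $q$ on $[0,k)$, an atom of mass $q$ at $k$, and its remaining mass at $\infty$. Let $A(Z)$ be the arc of length $e^{-R}$ that starts at $T$, empty if $R=\infty$. For $m\ge1$, define
\[
\ell(w,Z)\coloneqq u(w,Z)^m,
\qquad\text{where}\qquad
u(w,Z)\coloneqq
\begin{cases}
qe^{-R} & \text{if } w\in A(Z),\\
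1 & \text{otherwise.}
\end{cases}
\]

Given $R$, each $w$ lies in $A(Z)$ with probability $e^{-R}$. Hence, the law of $u=u(w,Z)$ does not depend on $w$, and
\[
\bP[u\le qe^{-r}]=\int_r^kqe^{-t}\,dt+qe^{-k}=qe^{-r}
\qquad\text{for } r\in[0,k].
\]
As $u$ takes values in $[qe^{-k},q]\cup\{1\}$, it follows that $\bP[u\le t]\le t$ for all $t\ge0$. That is, $u$ stochastically dominates a uniform variable on $[0,1]$, and so, for $\lambda>0$,
\[
\bE e^{-\lambda u^m}\le\int_0^\infty e^{-\lambda t^m}\,dt=\Gamma\Big(1+\frac1m\Big)\lambda^{-1/m}\le\lambda^{-1/m}.
\]
Let $\mu\coloneqq\bE u^m$ and take the exact CGF $\psi(\lambda)\coloneqq\lambda\mu+\log\bE e^{-\lambda u^m}$. It satisfies Definition~\ref{def:cgf} with $b=\infty$, and $0\le\psi(\lambda)\le\lambda\mu-\frac1m\log\lambda$ for $\lambda>0$.

On the event $\{R\le k\}$, let the posterior be uniform on $A(Z)$. Then $D=R$, and the generalization error is $x\coloneqq\bE^SG(W)=\mu-c$, where $c\coloneqq(qe^{-R})^m$. For $\lambda=\frac1{mc}$,
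\[
\lambda x-\psi(\lambda)\ \ge\ -\lambda c+\frac{\log\lambda}{m}\ =\ D+\log\frac1q-\frac{1+\log m}{m}.
\]
Since $q<\beta/C$, we may fix $m$, depending only on $q$, $C$, and $\beta$, so that the right-hand side exceeds $D+\log\frac C\beta>0$. In particular $x>0$, and $\lambda x'-\psi(\lambda)>D+\log\frac C\beta$ for some $x'\in(0,x)$. Therefore
\[
\bE^SG(W)>x'\ge\psi_*^{-1}\Big(D+\log\frac C\beta\Big)
\]
on the event $\{R\le k\}$, whose probability is $(k+1)q>\beta$.
\end{proof}

\end{document}
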